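\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prb}{\mathsf{Pr}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Wc}{\{W(k)\}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{On Non-Anticipative Decomposition and Separation\\ of Endogenous Averaging Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a structure theorem for all history-dependent random averaging dynamics of $m$ agents, with no assumption of balance, self-confidence, connectivity or independence. Apart from agents of vanishing influence, the agents split into at most $m$ moving clusters, and the values in each cluster converge to a common limit. Membership in a cluster is determined by the past, and the expected total influence-weighted flow between clusters is finite. This extends Sonin's decomposition--separation theorem from deterministic chains to adapted processes. The main step is an inequality that bounds the expected flow across a suitable adapted threshold. Its constant has order $2^m$, which is optimal even for deterministic chains. We deduce that an adapted process is almost surely ergodic if and only if it has a weighted infinite flow property. For diagonal entries bounded away from zero, we also determine exactly when the influences can be bounded below.
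\end{abstract}

\section{Introduction}
The subject of this paper is the recursion $x(k+1)=W(k+1)x(k)$, in which $m$ agents repeatedly replace their values by weighted averages. The stochastic matrix $W(k+1)$ is random, and it is \emph{endogenous}: its law may depend on everything that has happened so far. Averaging recursions appear in nonhomogeneous Markov chains \cite{Hajnal}, distributed computation and optimization \cite{Tsitsiklis,NO}, and opinion formation \cite{HK}.

Two lines of research describe their limiting behavior without assuming regular communication. The first assumes that influence across each cut is reciprocated. It yields convergence to clusters for deterministic weights \cite{HT}, for independent random weights \cite{TN}, and, in the work of Touri and Langbort \cite{TL}, for endogenous weights that are balanced in conditional expectation and have diagonals bounded away from zero. For deterministic weights, reciprocity over time windows is enough \cite{MH,PFT}. The second line assumes nothing about the matrices. Building on Kolmogorov \cite{Kolmogorov}, Blackwell \cite{Blackwell} and Cohn \cite{Cohn}, Sonin \cite{Sonin87,Sonin08} proved that every deterministic chain splits into moving clusters, called jets, with finite weighted flow between them. Bolouki and Malham\'e \cite{BM} showed that many deterministic consensus results follow from this \emph{decomposition--separation theorem}. However, its jets and weights are built from the entire future of the chain. When it is applied to the sample paths of an endogenous process, it produces objects that are not adapted.

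Here we prove the decomposition--separation theorem for arbitrary adapted processes, with adapted jets and adapted weights. The key result is quantitative. In any interval of values one can move a threshold, using only the past, so that the expected weighted flow across it is at most $2^{m+7}$ times the initial dispersion divided by the length of the interval. The order $2^m$ is necessary even for deterministic chains, whose future is known. So in the worst case, endogenous randomness and ignorance of the future cost only an absolute constant factor. As consequences we obtain a necessary and sufficient condition for consensus of an arbitrary adapted process, an extension of the convergence theorem of \cite{TL} to reciprocity over random time windows, and a criterion for a finite-state filter to forget its past.

Section~\ref{sec:motivation} presents the problems that motivate these results. Section~\ref{sec:main} gives the framework and the main theorems, which are proved in Section~\ref{sec:proof}. Section~\ref{sec:implications} returns to the motivating problems and uses only the statements of the theorems. Section~\ref{sec:conclusion} concludes.

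\section{Motivation}\label{sec:motivation}
We describe three situations that the theory of balanced processes does not cover.

\subsection{Endogenous Dynamics Without Balance}
The \emph{infinite flow graph} joins agents $i$ and $j$ when $\sum_k(W_{ij}(k)+W_{ji}(k))=\infty$. Under the hypotheses of \cite{TL}, the dynamics converges and its clusters are the components of this graph. Without them, convergence can fail even in the Hegselmann--Krause model, once the confidence levels differ \cite{ET}. Two small examples suggest what a general statement should look like.

First, let agents $1$ and $3$ keep their values, and let agent $2$ move halfway toward one of them, chosen by a fair coin at each step. The infinite flow graph is connected, but agent $2$ fluctuates forever (compare \cite{ACFO}). Since nobody listens to agent $2$, its listening should not count. Thus \emph{flows should be weighted by influence}. Second, let two agents swap their values whenever a fair coin shows heads. The flow between them is infinite, but a cut that follows the swaps is never crossed. Thus \emph{cuts should be allowed to move}.

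Sonin's theorem makes both changes, but it measures influence with hindsight. Suppose that a coin tossed at time $T$ decides which of two agents copies the other, and that nothing happens earlier. On each sample path, one agent has all the influence before time $T$, and the flow gives no weight to the other. Given the information available before $T$, each agent has influence $1/2$. The Lyapunov functions of \cite{TN,TL} use this second notion, and the pathwise theorem does not control the corresponding flow.

\subsection{Reciprocity Over Random Time Windows}
The balance condition of \cite{TL} must hold at every step. It excludes a protocol in which, given the history, it is one particular agent's turn to speak, even when the reply is expected later. One would like to know how much reciprocity an endogenous process needs for every agent to retain a fixed share of influence.

\subsection{Hidden Markov Chains Under Feedback}
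For a hidden chain with $m$ states, the conditional law of a past state, given the present state and the observations, obeys an averaging recursion. This fact is a known tool for filter stability \cite{BCL}. Its matrices depend on the observations and on any controls chosen from them, so the recursion is endogenous, and it need not be balanced. Sharp stability criteria exist for time-homogeneous models (see, e.g., \cite{vH}). We seek one that allows arbitrary time dependence and feedback.

\section{Decomposition of Adapted Processes}\label{sec:main}
Let $\{\F_k\}_{k\ge0}$ be a filtration and $[m]=\{1,\dots,m\}$. An \emph{adapted process} is a sequence $\Wc_{k\ge1}$ of random row-stochastic $m\times m$ matrices such that $W(k)$ is $\F_k$-measurable. Put $W(k:t)=W(k)\cdots W(t+1)$ and $W(t:t)=I$, and write $W_i(k:t)$ for the $i$th row. A \emph{dynamics} started at time $t$ is a sequence $x(k)=W(k:t)x(t)$, $k\ge t$, with $x(t)$ bounded and $\F_t$-measurable. For $S\subseteq[m]$, let $\bar S$ be its complement and $\one_S$ its indicator vector, and let $W_{ST}=\sum_{i\in S,j\in T}W_{ij}$.

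Following \cite{TN}, an \emph{absolute probability process} is an adapted sequence of stochastic vectors $\pi(k)$ with
\begin{equation}\label{eq:app}
\E[\pi^T(k+1)W(k+1)\mid\F_k]=\pi^T(k),\qquad k\ge0.
\end{equation}
We call $\pi_i(k)$ the \emph{influence} of agent $i$. Such a process always exists. Indeed, the vectors
\begin{equation}\label{eq:canonical}
\pi^n(k)=\tfrac1m\,\E[W(n:k)^T\one\mid\F_k],\qquad k\le n,
\end{equation}
satisfy \eqref{eq:app} for $k<n$. Along a subsequence of $n$, they converge weakly in $L^2$ for every $k$. Weak limits preserve adaptedness, stochasticity and \eqref{eq:app}. We call any such limit \emph{canonical}. For the processes studied in \cite{TL}, it is the absolute probability process constructed there.

By Jensen's inequality and \eqref{eq:app}, every dynamics and every convex $\varphi$ satisfy
\begin{equation}\label{eq:jensen}
\E\Big[\sum_i\pi_i(k+1)\varphi(x_i(k+1))\Bigm|\F_k\Big]\le\sum_i\pi_i(k)\varphi(x_i(k)),
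\end{equation}
as observed in \cite{TN}. The same holds for vector-valued $x_i(k)$. In particular, $\pi^T(k)x(k)$ is a martingale, and the remaining dissipation
\[
D_T(x)=\E\sum_i\pi_i(T)x_i(T)^2-\lim_{k\to\infty}\E\sum_i\pi_i(k)x_i(k)^2
\]
decreases to $0$ as $T\to\infty$.

\begin{definition}
A \emph{jet} started at time $t$ is a sequence $S=\{S(k)\}_{k\ge t}$ of random subsets of $[m]$ such that $S(k)$ is $\F_k$-measurable. Its influence is $\pi_S(k)=\sum_{i\in S(k)}\pi_i(k)$. Its \emph{flow} is $\Phi(S)=\sum_{k>t}\Phi_k(S)$, where
\[
\Phi_k(S)=\sum_{i,j}\pi_i(k)W_{ij}(k)\,\big|\one_{S(k)}(i)-\one_{S(k-1)}(j)\big|.
\]
\end{definition}

Note that $\Phi_k(\bar S)=\Phi_k(S)\le1$ and $\Phi_k(S\cap S')\le\Phi_k(S)+\Phi_k(S')$. Our first result separates high values from low values by a jet of bounded expected flow.

\begin{theorem}[Separation]\label{thm:sep}
Let $\Wc$ be any adapted process, $\pi$ an absolute probability process for it, $x$ a dynamics started at time $t$, and $a<b$. There are $\F_k$-measurable thresholds $d(k)\in(a,b)$, $k\ge t$, such that the jet $S(k)=\{i\mid x_i(k)>d(k)\}$ satisfies
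\begin{equation}\label{eq:sep1}
\E\,\Phi(S)\le\frac{2^{m+7}}{b-a}\;\E\sum_i\pi_i(t)\,\big|x_i(t)-\pi^T(t)x(t)\big|.
\end{equation}
If almost surely no entry of $x(t)$ lies in $(a,b)$, then also
\begin{equation}\label{eq:sep2}
\E\,\Phi(S)\le 2^{m+6}\,D_t(x)/(b-a)^2.
\end{equation}
\end{theorem}

For deterministic chains, thresholds with finite flow are Sonin's \emph{barriers} \cite{Sonin87,Sonin08}. The bounds above require no lower bound on the influences or on the entries of $W(k)$. The dependence on $m$ in \eqref{eq:sep1} is optimal.

\begin{theorem}[Sharpness]\label{thm:sharp}
For every $m\ge2$ there are a deterministic chain with $W_{ii}(k)\ge1/2$, a constant positive absolute probability vector, and $x(0)\in[0,1]^m$ with the following property. Every jet satisfying $\{i\mid x_i(k)\ge2/3\}\subseteq S(k)\subseteq\{i\mid x_i(k)>1/3\}$ for all $k\ge0$ has $\Phi(S)\ge2^{m-6}$.
\end{theorem}

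The next theorem gives one decomposition that serves all starting times and all initial vectors.

\begin{theorem}[Decomposition]\label{thm:dec}
Let $\Wc$ be any adapted process and $\pi$ an absolute probability process for it. There are jets $J_1,\dots,J_m$, pairwise disjoint at each time $k\ge0$, with
\[
\E\,\Phi(J_r)<\infty\qquad\text{for all }r\in[m],
\]
and a random number $N\in[m]$, such that the following hold almost surely.
\begin{enumerate}[a.]
\item For $r>N$, the set $J_r(k)$ is eventually empty. For $r\le N$, we have $\pi_{J_r}(k)\to p_r>0$, and $p_1+\dots+p_N=1$.
\item For $r\le N$ and $t\ge0$, there is a random stochastic row vector $q^r(t)$ with
\[
\lim_{k\to\infty}\max_{i\in J_r(k)}\|W_i(k:t)-q^r(t)\|=0.
\]
The vectors $q^1(t),\dots,q^N(t)$ are distinct for all large $t$.
\item For any given jet $S$, on the event $\Phi(S)<\infty$, the influence $\pi_{S\cap J_r}(k)$ tends to $0$ or to $p_r$ for each $r\le N$.
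\item If $\pi$ is canonical, then for every $i$ and $t$, the distance from $W_i(k:t)$ to the convex hull of $q^1(t),\dots,q^N(t)$ tends to $0$.
\end{enumerate}
\end{theorem}

By part b, the values in $J_r$ of a dynamics started at time $t$ converge to $q^r(t)x(t)$. By part c, no jet of finite flow splits a cluster into two influential parts. Part d accounts for the agents outside all clusters, such as agent $2$ in the first example: they may fluctuate, but asymptotically only between the limits of the clusters.

\section{Proofs of the Main Theorems}\label{sec:proof}

\subsection{Separation}
We shall replace the threshold by a smooth function $h$ that rises from $0$ to $1$ and has zero derivative at the value of every influential agent. An averaging step then changes $h(x_i)$ only to second order, and \eqref{eq:jensen} pays for that change. The difficulty is that $h$ has to be readjusted after each step. We pay for the readjustment with a second function $g$, which is built into the convex function in \eqref{eq:jensen}. Trading a potential against a switching cost is a familiar device from online algorithms \cite{BLS}.

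Let $\Z$ be the compact set of vectors $z$ of \emph{knots} $0=z_0\le z_1\le\dots\le z_{2^m}=1$. Each $z$ defines a binary tree of intervals. The nodes of level $\ell\in\{0,\dots,m\}$ carry the intervals $[z_{r2^{m-\ell}},z_{(r+1)2^{m-\ell}}]$, $0\le r<2^\ell$. For a node $v$, write $|v|$ for its level, $[a_v,b_v]$ for its interval, $L_v=b_v-a_v$, and $v0,v1$ for its left and right children. Give the root weight $1$, give all nodes of length zero weight $0$, and for $L_v>0$ put
\[
\lambda_{ve}=\lambda_v\,\frac{L_{ve}^2}{L_{v0}^2+L_{v1}^2},\qquad e\in\{0,1\}.
\]
Since $L_{v0}^2+L_{v1}^2\ge L_v^2/2$, induction gives
\begin{equation}\label{eq:weight}
\lambda_v\le2^{|v|}L_v^2.
\end{equation}
Let $\sigma(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Define
\begin{align*}
h_z(\xi)&=\sum_{|w|=m,\ L_w>0}\lambda_w\,\sigma\Big(\frac{\xi-a_w}{L_w}\Big),\\
g_z(\xi)&=14\sum_{1\le|v|\le m}2^{(m+|v|)/2}\,(\xi-a_v)_+(b_v-\xi)_+ .
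\end{align*}
Both functions are jointly continuous in $(z,\xi)$. For $h_z$, this uses \eqref{eq:weight} where a leaf shrinks to a point. The function $h_z$ is nondecreasing and continuously differentiable, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$. Its derivative vanishes at the knots and is $6\cdot2^m$-Lipschitz, by \eqref{eq:weight} and $|\sigma''|\le6$. Hence
\begin{equation}\label{eq:flat}
|h_z(\xi)-h_z(\zeta)|\le3\cdot2^m(\xi-\zeta)^2\qquad\text{whenever $\zeta$ is a knot.}
\end{equation}

The central step is to show that minimizing $g_z$ plus a switching cost puts a knot at every influential value in $(0,1)$, however small its influence.

\begin{proposition}\label{prop:knots}
Let $x,\theta\in\R^m$, let $\pi$ be a stochastic vector, and let $z\in\Z$ minimize
\begin{equation}\label{eq:objective}
\sum_i\pi_i\big(g_z(x_i)+|h_z(x_i)-\theta_i|\big).
\end{equation}
Then every $x_i\in(0,1)$ with $\pi_i>0$ is a knot of $z$.
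\end{proposition}

\begin{proof}
Call the values $x_i$ with $\pi_i>0$ \emph{atoms}. We claim that if a non-leaf node has atoms in its interior, then each of its children has strictly fewer. There are at most $m$ atoms, so no leaf then has an atom in its interior, which is the assertion.

Suppose the claim fails at $v$, and let $c$ be the point where its children meet. The construction is symmetric under $\xi\mapsto1-\xi$, $h\mapsto 1-h$. So we may assume that $(a_v,b_v)$ contains atoms and that all of them lie in $(a_v,c)$. Choose $\delta>0$ such that $[c-\delta,c)$ contains no atom and no knot. For $y\in[c-\delta,c]$, obtain $z(y)\in\Z$ by moving to $y$ the middle knot of $v$ and all other knots of the subtree of $v0$ that equal $c$. Thus $z(c)=z$.

Only proper descendants of $v$ change, so $g$ and $h$ do not change outside $(a_v,b_v)$. Fix an atom $\xi\in(a_v,b_v)$. Since $\xi<y$, the subtree of $v1$ contributes nothing to $g_{z(y)}(\xi)$ or $h_{z(y)}(\xi)$. In the subtree of $v0$, the nodes of positive length whose intervals depend on $y$ form a path $P$ from $v0$ to a leaf. Each $u\in P$ has interval $[a_u,y]$ with $a_u$ fixed. Therefore
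\begin{equation}\label{eq:dg}
\partial_y\,g_{z(y)}(\xi)=14\sum_{u\in P}2^{(m+|u|)/2}(\xi-a_u)_+>0,
\end{equation}
where positivity comes from the term $u=v0$.

Now take a leaf $w$ in the subtree of $v0$ whose term $H_w=\lambda_w\sigma((\xi-a_w)/L_w)$ in $h_{z(y)}(\xi)$ is nonzero. This term is the product of $\lambda_v$, one factor for each step from $v$ down to $w$, and the value of $\sigma$. The factors that depend on $y$ are the following.
\begin{itemize}
\item \emph{The step from $v$ to $v0$.} With $L=y-a_v$ and $R=b_v-y$, the factor is $L^2/(L^2+R^2)$. Its logarithmic derivative is $2R(L+R)/(L(L^2+R^2))\in[0,4/L]$.
\item \emph{A step along $P$ into a node $u$.} The factor is $L_u^2/(L_u^2+R^2)$, where the length $R\ge0$ of the sibling is fixed. Its logarithmic derivative lies in $[0,2/L_u]$.
\item \emph{A step leaving $P$ from a node $u$.} The factor is $R^2/(R^2+L^2)$, with $R$ fixed and $L=L_u-R$. Its logarithmic derivative has absolute value $2L/(R^2+L^2)\le4/L_u$.
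\item \emph{The value of $\sigma$, if $w\in P$.} Since $s\sigma'(s)\le2\sigma(s)$, its logarithmic derivative has absolute value at most $2/L_w$.
\end{itemize}
So $|\partial_yH_w|\le8H_w\sum_u1/L_u$, where $u$ ranges over the nodes of $P$ whose subtrees contain $w$. Summing over $w$ gives
\[
|\partial_y\,h_{z(y)}(\xi)|\le8\sum_{u\in P}A_u/L_u,
\]
where $A_u$ is the sum of $H_w$ over the leaves in the subtree of $u$. If $\xi\le a_u$, then $A_u=0$. Otherwise $A_u=h_{z(y)}(\xi)-h_{z(y)}(a_u)\le3\cdot2^m(\xi-a_u)^2$ by \eqref{eq:flat}. Also $A_u\le\lambda_u\le2^{|u|}L_u^2$. The geometric mean of these two bounds is
\[
A_u\le\sqrt3\;2^{(m+|u|)/2}L_u(\xi-a_u)_+ .
\]
Since $8\sqrt3<14$, comparison with \eqref{eq:dg} gives $|\partial_yh_{z(y)}(\xi)|<\partial_yg_{z(y)}(\xi)$. Integrating over $y$, we find that $z'=z(c-\delta)$ satisfies
\[
g_{z'}(\xi)+|h_{z'}(\xi)-h_z(\xi)|<g_z(\xi)
\]
at every atom in $(a_v,b_v)$. Nothing changes at the other atoms. By the triangle inequality, $z'$ gives a smaller value of \eqref{eq:objective} than $z$, a contradiction.
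\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
An affine change of the values reduces the theorem to $(a,b)=(0,1)$. Write $\hat\xi$ for the point of $[0,1]$ nearest to $\xi$. Let $G$ be the convex function with $G(0)=0$ and $G'(\xi)=2\hat\xi$, so that $G(\xi)=\xi^2$ on $[0,1]$. We need two facts about it. First, Taylor's formula with $G''=2\cdot\one_{(0,1)}$ gives
\begin{equation}\label{eq:bregman}
G(\zeta)-G(\xi)-G'(\xi)(\zeta-\xi)\ge(\hat\zeta-\hat\xi)^2.
\end{equation}
Second, the function $G(\xi)+\sum_{|v|=\ell}(\xi-a_v)_+(b_v-\xi)_+$ is convex, because it replaces the graph of $G$ by its chord over each interval of level $\ell$. Since $14\sum_{\ell=1}^m2^{(m+\ell)/2}\le48\cdot2^m$, it follows that
\begin{equation}\label{eq:convex}
g_z+48\cdot2^m\,G\quad\text{is convex for every }z\in\Z.
\end{equation}

\emph{The rule.} Put $\bar x=\pi^T(t)x(t)$. Let $z^{t-1}$ be the tree whose root is split at the point of $[0,1]$ nearest to $\bar x$, and whose other nodes are split at their midpoints. For $k\ge t$, let $z^k$ be the lexicographically first minimizer of
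\[
\sum_i\pi_i(k)\big(g_z(x_i(k))+|h_z(x_i(k))-h_{z^{k-1}}(x_i(k))|\big).
\]
By compactness and joint continuity, $z^k$ exists and is $\F_k$-measurable. Write $g_k,h_k$ for $g_{z^k},h_{z^k}$. Comparing $z^k$ with $z^{k-1}$ gives
\begin{equation}\label{eq:minimal}
\sum_i\pi_i(k)\big(g_k+|h_k-h_{k-1}|\big)(x_i(k))\le\sum_i\pi_i(k)\,g_{k-1}(x_i(k)).
\end{equation}
For $u\in(0,1)$, let $S_u(k)=\{i\mid h_k(x_i(k))>u\}$. This jet has the required form, with $d(k)=\max\{\xi\mid h_k(\xi)\le u\}\in(0,1)$. Its flow at step $k$, averaged over $u$, is
\[
\Psi_k=\int_0^1\Phi_k(S_u)\,du=\sum_{i,j}\pi_i(k)W_{ij}(k)\,\big|h_k(x_i(k))-h_{k-1}(x_j(k-1))\big|.
\]
By Fubini's theorem, some deterministic $u$ has $\E\Phi(S_u)\le\E\sum_{k>t}\Psi_k$. It remains to bound this sum.

\emph{One step.} Fix $k>t$, and abbreviate $x_j=x_j(k-1)$, $x_i'=x_i(k)$ and $f_{ij}=\pi_i(k)W_{ij}(k)$. By \eqref{eq:app}, almost surely $f_{ij}=0$ whenever $\pi_j(k-1)=0$. For every other $j$, Proposition~\ref{prop:knots} shows that $\hat x_j$ is a knot of $z^{k-1}$. Using \eqref{eq:flat}, then \eqref{eq:bregman} and $\sum_jW_{ij}(k)(x_j-x_i')=0$, we get
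\begin{align*}
\sum_{i,j}f_{ij}|h_{k-1}(x_i')-h_{k-1}(x_j)|
&\le3\cdot2^m\sum_{i,j}f_{ij}(\hat x_i'-\hat x_j)^2\\
&\le3\cdot2^m\sum_{i,j}f_{ij}\big(G(x_j)-G(x_i')\big).
\end{align*}
Define the Lyapunov function
\[
V_k=\sum_i\pi_i(k)\,(g_k+51\cdot2^mG)(x_i(k)).
\]
The triangle inequality, the last estimate and \eqref{eq:minimal} give
\begin{align*}
\Psi_k+V_k&\le\sum_i\pi_i(k)(g_{k-1}+48\cdot2^mG)(x_i')+3\cdot2^m\sum_{i,j}f_{ij}G(x_j)\\
&\le\sum_{i,j}f_{ij}\,(g_{k-1}+51\cdot2^mG)(x_j),
\end{align*}
where the second line uses \eqref{eq:convex}. By \eqref{eq:app}, we conclude that $\E[\Psi_k+V_k\mid\F_{k-1}]\le V_{k-1}$.

\emph{Summation.} Let $e_k=\E\sum_i\pi_i(k)G(x_i(k))$. By \eqref{eq:jensen}, it decreases to a limit $e_\infty$. Summing the one-step inequality, and using $g_k\ge0$ and \eqref{eq:minimal} at $k=t$, we obtain
\begin{equation}\label{eq:total}
\E\sum_{k>t}\Psi_k\le\E\sum_i\pi_i(t)\,g_{t-1}(x_i(t))+51\cdot2^m(e_t-e_\infty).
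\end{equation}
In $z^{t-1}$, each interval of level $\ell\ge1$ has length at most $2^{1-\ell}$ and lies on one side of $\bar x$. Hence
\[
g_{t-1}(\xi)\le14\sum_{\ell\ge1}2^{(m+\ell)/2}\,2^{1-\ell}|\xi-\bar x|\le68\cdot2^{m/2}|\xi-\bar x|.
\]
Jensen's inequality and the martingale property of $\pi^T(k)x(k)$ give $e_\infty\ge\E G(\bar x)$. As $G(\xi)-\xi$ is $1$-Lipschitz, $e_t-e_\infty\le\E\sum_i\pi_i(t)|x_i(t)-\bar x|$. Since $68+51\le2^7$, this proves \eqref{eq:sep1}.

If no entry of $x(t)$ lies in $(0,1)$, the first term on the right of \eqref{eq:total} vanishes. Applying \eqref{eq:jensen} to the convex function $\xi^2-G(\xi)$ gives $e_t-e_\infty\le D_t(x)$, which proves \eqref{eq:sep2}.
\end{proof}

\subsection{Decomposition}
As in Sonin's work, we obtain the clusters by surrounding the limit points with thresholds. Here the limit points are random and may be unknown at every finite time. We therefore estimate them in stages, and show that revising the estimates adds a summable flow.

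We shall use the following observation. By \eqref{eq:app}, every jet satisfies
\[
\big|\E[\pi_S(k)\mid\F_{k-1}]-\pi_S(k-1)\big|\le\E[\Phi_k(S)\mid\F_{k-1}].
\]
If $\E\Phi(S)<\infty$, then $\pi_S(k)$ is the sum of an $L^1$-bounded martingale and a process of integrable total variation. Thus
\begin{equation}\label{eq:quasi}
\E\Phi(S)<\infty\quad\Longrightarrow\quad\pi_S(k)\text{ converges almost surely.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
\emph{The limit points.} Let $K$ be the compact metrizable space of sequences $y=(y(t))_{t\ge0}$ of stochastic row vectors, with the product topology. Let $y^{i,k}\in K$ have components $W_i(k:t)$ for $t\le k$, and the $i$th unit vector for $t>k$. Put $\mu_k=\sum_i\pi_i(k)\delta_{y^{i,k}}$.

If $\varphi$ is a continuous convex function of $y(0),\dots,y(L)$, then $\int\varphi\,d\mu_k$, $k\ge L$, is a bounded supermartingale by \eqref{eq:jensen}. Every polynomial in finitely many coordinates is a difference of two such functions on $K$, and the polynomials with rational coefficients are dense in $C(K)$. So almost surely $\mu_k$ converges weakly to a probability measure $\mu$. The support of $\mu$ has at most $m$ points, since otherwise $m+1$ disjoint open sets would eventually all have positive $\mu_k$-measure. Write $\mu=\sum_{r=1}^Np_r\delta_{q^r}$, with $p_r>0$ and distinct $q^r$ listed in lexicographic order. Set $q^r=q^1$ for $r>N$. These variables are measurable with respect to $\sigma(\bigcup_k\F_k)$.

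\emph{The stages.} Choose integers $L_n\uparrow\infty$ and numbers $\epsilon_n\downarrow0$ such that, with probability at least $1-2^{-n}$, the points $q^1,\dots,q^N$ are more than $5\epsilon_n$ apart in the seminorm
\[
\|y\|_n=\max_{t\le L_n,\ j\in[m]}|y_j(t)|.
\]
Let $x^{t,j}(k)$ be the $j$th column of $W(k:t)$, which is a dynamics. For a time $T_n$, put $\tilde q^{r,n}=\E[q^r\mid\F_{T_n}]$, and let $\tilde N_n$ be $\E[N\mid\F_{T_n}]$ rounded to the nearest integer. Choose deterministic times $T_1<T_2<\cdots$, with $T_n\ge L_n$, so large that the following hold.
\begin{enumerate}[(i)]
\item Let $A_n$ be the event that the above separation holds, $\tilde N_n=N$, and $\|\tilde q^{r,n}-q^r\|_n<\epsilon_n/2$ for all $r$. Then $\Prb(A_n)\ge1-2^{1-n}$.
\item $\E\,\mu_{T_n}\{y\mid\|y-q^r\|_n\ge\epsilon_n/2\text{ for all }r\}\le2^{-n}$.
\item $\sum_{t\le L_n}\sum_jD_{T_n}(x^{t,j})\le2^{-n}\epsilon_n^2$.
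\end{enumerate}
This is possible by the martingale convergence theorem, the weak convergence of $\mu_k$, and $D_T\to0$, respectively.

Fix $n$, $r$, $j$ and $t\le L_n$, and put $c=\tilde q^{r,n}_j(t)$. Each of the intervals $(c-2\epsilon_n,c-\epsilon_n)$ and $(c+\epsilon_n,c+2\epsilon_n)$ has an $\F_{T_n}$-measurable open subinterval of length $\epsilon_n/(m+1)$ that contains no entry of $x^{t,j}(T_n)$. Subtracting its left endpoint from all entries gives a dynamics started at $T_n$. The value of $D_{T_n}$ is unchanged, because $\pi^T(k)x^{t,j}(k)$ is a martingale. So Theorem~\ref{thm:sep} provides a lower and an upper threshold in these subintervals, each satisfying \eqref{eq:sep2}.

For $r\le\tilde N_n$ and $k\ge T_n$, let $B^n_r(k)$ be the set of agents $i$ such that, for all $j$ and $t\le L_n$, the value $x^{t,j}_i(k)$ exceeds the lower threshold and does not exceed the upper one. Then
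\[
\{i\mid\|y^{i,k}-\tilde q^{r,n}\|_n\le\epsilon_n\}\subseteq B^n_r(k)\subseteq\{i\mid\|y^{i,k}-\tilde q^{r,n}\|_n\le2\epsilon_n\}.
\]
For $r>\tilde N_n$, let $B_r^n(k)=\emptyset$. Put $J^n_r=B^n_r\setminus\bigcup_{r'<r}B^n_{r'}$. By subadditivity of the flow, \eqref{eq:sep2} and (iii), we have $\E\Phi(J^n_r)\le C_m2^{-n}$, where $C_m$ depends only on $m$. On $A_n$ the sets $B^n_r(k)$ are already disjoint, and for $r\le N$,
\begin{equation}\label{eq:sandwich}
\{i\mid\|y^{i,k}-q^r\|_n<\epsilon_n/2\}\subseteq J^n_r(k)\subseteq\{i\mid\|y^{i,k}-q^r\|_n<5\epsilon_n/2\}.
\end{equation}

Define $J_r(k)=J^n_r(k)$ for $T_n\le k<T_{n+1}$, and $J_r(k)=\emptyset$ for $k<T_1$. The change of stage at $T_{n+1}$ adds to the flow at most the influence of the symmetric difference of $J^n_r(T_{n+1})$ and $J^{n+1}_r(T_{n+1})$. On $A_n\cap A_{n+1}$, relation \eqref{eq:sandwich} shows that both stages place an agent in the same jet whenever its point is at $\|\cdot\|_{n+1}$-distance less than $\epsilon_{n+1}/2$ from one of $q^1,\dots,q^N$. By (i) and (ii), the expected added flow is at most $2^{2-n}$. Hence $\E\Phi(J_r)<\infty$.

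\emph{Parts a and b.} By the Borel--Cantelli lemma, $A_n$ holds for all large $n$. So $J_r(k)$ is eventually empty for $r>N$. For $r\le N$, relation \eqref{eq:sandwich} shows that the points $y^{i,k}$ with $i\in J_r(k)$ converge to $q^r$. By \eqref{eq:quasi}, $\pi_{J_r}(k)$ has a limit, and by weak convergence this limit is at most $p_r$. On the other hand, (i), (ii) and \eqref{eq:sandwich} give $\E\sum_r\pi_{J_r}(T_n)\to1$. So each limit equals $p_r$. Finally, passing to the limit in $W(k:t)=W(k:t+1)W(t+1)$ gives $q^r(t)=q^r(t+1)W(t+1)$. Thus two limit points that differ at one time differ at all later times.

\emph{Part c.} Given an integer $M$, make $S$ empty after the first step at which its accumulated flow exceeds $M$. The resulting jet has flow at most $M+2$ and equals $S$ on the event $\Phi(S)\le M$. So we may assume $\E\Phi(S)<\infty$. Then $s_r=\lim_k\pi_{S\cap J_r}(k)$ exists by \eqref{eq:quasi}. Put
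\[
R(k,t)=\sum_i\pi_i(k)\,\big|\one_{S(k)}(i)-W_i(k:t)\one_{S(t)}\big|.
\]
We have $R(t,t)=0$. The triangle inequality and \eqref{eq:app} give $\E R(k,t)\le\E\Phi_k(S)+\E R(k-1,t)$. With $\theta_r=q^r(t)\one_{S(t)}\in[0,1]$, parts a and b give
\[
\lim_{k\to\infty}R(k,t)=\sum_{r\le N}\big(s_r(1-\theta_r)+(p_r-s_r)\theta_r\big)\ge\sum_{r\le N}\min(s_r,p_r-s_r).
\]
The expectation of the last sum is therefore at most $\E\sum_{k>t}\Phi_k(S)$ for all large $t$, and so it is zero.

\emph{Part d.} Fix $t$. Let $Q$ be the convex hull of the vectors $q^r(t)$, and $Q_k$ the convex hull of their conditional expectations given $\F_k$. The Hausdorff distance $\eta_k$ between $Q_k$ and $Q$ tends to $0$ in $L^1$. By convexity, $\rho_k=\max_i\dist(W_i(k:t),Q)$ decreases to a limit $\rho$. Again by convexity, for $n\ge k\ge t$,
\[
\frac{\rho-\eta_k}{m}\le\frac1m\sum_i\dist(W_i(n:t),Q_k)\le\frac1m\sum_{i,j}W_{ij}(n:k)\dist(W_j(k:t),Q_k).
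\]
The distances on the right are $\F_k$-measurable. Take expectations, and let $n\to\infty$ along the subsequence that defines $\pi$ in \eqref{eq:canonical}. This gives
\[
\frac{\E\rho-\E\eta_k}{m}\le\E\int\dist(y(t),Q)\,d\mu_k(y)+\E\eta_k.
\]
The right side tends to $0$ as $k\to\infty$, so $\rho=0$ almost surely.
\end{proof}

\subsection{Sharpness}
The example uses agents of very different influence. Each additional agent serves as a midpoint, and halves the amount of averaging that a unit of flow achieves.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Give the agents masses $w_i>0$. An \emph{exchange} of size $\phi\le\frac12\min(w_i,w_j)$ between $i$ and $j$ is the stochastic matrix whose only off-diagonal entries are $W_{ij}=\phi/w_i$ and $W_{ji}=\phi/w_j$. It satisfies $w^TW=w^T$, so it conserves $\sum_iw_ix_i$. Until the last step, we compute flows with $w$ in place of $\pi$. An agent $i$ that enters or leaves a jet contributes at least $w_i/2$ to its flow.

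We claim that for every $n\ge0$ and $\epsilon\in(0,1]$ there is a finite schedule of exchanges among two terminals $A,B$ and $n$ auxiliary agents, whose masses are fixed and sum to at most $\epsilon$, such that the following hold whenever $w_A$ and $w_B$ are at least some constant $M$.
\begin{enumerate}[(i)]
\item Any jet that contains one terminal throughout, and excludes the other throughout, has flow at least $1$.
\item For all initial values $x$ in $[0,1]$, the changes in $w_Ax_A$ and in $-w_Bx_B$ are both within $\epsilon$ of $2^{-n-1}(x_B-x_A)$.
\end{enumerate}
For such a schedule $\Gamma$, let $\kappa\Gamma$ be obtained by multiplying all sizes and auxiliary masses by $\kappa$. This multiplies $M$ and all quantities in (i) and (ii) by $\kappa$.

For $n=0$, one exchange of size $1/2$ suffices. To pass from $n$ to $n+1$, let $\delta=\epsilon/3$, and let $\Gamma$ be a schedule for $(n,\delta)$ with constant $M$. Add an agent $C$ of mass $\delta$, and suppose $w_A,w_B\ge1/\delta$. Choose an integer $R$ such that $\kappa=1/R$ satisfies $\kappa M\le\delta$ and $\kappa\le\delta^2$. Perform $R$ rounds. Each round runs $\kappa\Gamma$ between $A$ and $C$, and then between $C$ and $B$, with the same $n$ auxiliary agents. The total auxiliary mass, including $C$, is at most $2\delta$.

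Consider a jet as in (i). In each round, either $C$ enters or leaves the jet, which costs at least $\delta/2\ge\kappa$, or $C$ is separated from one terminal throughout the round, which costs at least $\kappa$. This proves (i).

Each run changes $w_ix_i$ by at most $\kappa$ at each of its terminals. So between runs $x_A$ and $x_B$ stay within $\delta$ of their initial values, and $x_C$ changes by at most $\delta$ in one run. Let $\theta=2^{-n-1}$, and let $c$ be the value of $C$ at the start of a round. In that round, the changes in $w_Ax_A$ and $w_Bx_B$ are within $2\kappa\delta$ of $\kappa\theta(c-x_A)$ and $\kappa\theta(c-x_B)$, where $x_A,x_B$ denote the initial values. The total changes $H_A,H_B$ therefore satisfy
\[
|H_A-H_B-\theta(x_B-x_A)|\le4\delta.
\]
Conservation gives $|H_A+H_B|\le2\delta$. So $H_A$ and $-H_B$ are within $3\delta=\epsilon$ of $\frac\theta2(x_B-x_A)$. This proves (ii), and the claim follows.

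Now take $\Gamma$ for $n=m-2$ and $\epsilon=2^{1-m}$. Give the terminals mass $1$ and initial values $0$ and $1$, and start the other agents at $0$. For a large integer $R$, put $\kappa=2^{m-4}/R$. Run $\kappa\Gamma$ a total of $R$ times, and use identity matrices afterwards. Completed runs move each terminal by at most $2\epsilon\kappa R=1/4$ in total, and its motion within a run is $O(\kappa)$. So for large $R$, we have $x_A<1/3$ and $x_B>2/3$ at all times. By (i), every jet in the statement has flow at least $\kappa R=2^{m-4}$. The total mass is at most $4$, and normalizing $w$ completes the proof.
\end{proof}

\section{Implications}\label{sec:implications}
We now answer the three questions of Section~\ref{sec:motivation}.

\subsection{Consensus Without Balance}
A sample path is \emph{ergodic} if, for every $t$, the product $W(k:t)$ converges to a matrix with identical rows. Equivalently, consensus is reached from every starting time and initial vector. We say that $(W,\pi)$ has the \emph{weighted infinite flow property} if every jet $S$ satisfies $\Phi(S)=\infty$ almost surely on the event
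\[
\limsup_{k\to\infty}\,\pi_S(k)(1-\pi_S(k))>0.
\]

\begin{corollary}\label{cor:consensus}
Let $\Wc$ be any adapted process, and let $\pi$ be canonical. Up to a null set, the process is ergodic exactly on the event $N=1$. It is almost surely ergodic if and only if $(W,\pi)$ has the weighted infinite flow property.
\end{corollary}

\begin{proof}
Ergodicity forces $N=1$ by Theorem~\ref{thm:dec}b, and $N=1$ gives ergodicity by Theorem~\ref{thm:dec}d. If $N=1$ almost surely, the weighted infinite flow property follows from parts a and c. If $\Prb(N\ge2)>0$, the jet $J_1$ violates it, because its flow is finite and $\pi_{J_1}(k)\to p_1\in(0,1)$ on that event.
\end{proof}

\subsection{Reciprocity Over Random Time Windows}
Call $\Wc$ \emph{balanced over stopping times} if there are constants $\alpha>0$ and $\beta\ge0$ such that
\begin{equation}\label{eq:window}
\alpha\,\E\Big[\sum_{k=t+1}^{\tau}W_{S\bar S}(k)\Bigm|\F_t\Big]\le\E\Big[\sum_{k=t+1}^{\tau}W_{\bar SS}(k)\Bigm|\F_t\Big]+\beta
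\end{equation}
for all $S\subseteq[m]$, all $t\ge0$ and all bounded stopping times $\tau\ge t$. The balanced processes of \cite{TL} are the case $\beta=0$. For deterministic chains, \eqref{eq:window} is the approximate reciprocity of Parasnis, Franceschetti and Touri \cite{PFT}, who proved the equivalence below in that setting.

\begin{theorem}\label{thm:window}
Let $\Wc$ be adapted, with $W_{ii}(k)\ge\gamma>0$ almost surely for all $i$ and $k$. It has an absolute probability process bounded below by a constant $p^*>0$ if and only if it is balanced over stopping times. In that case, almost surely, $W(k:t)$ converges for every $t$, and two of its rows have the same limit for every $t$ if and only if the two agents lie in the same component of the infinite flow graph.
\end{theorem}

\begin{proof}
Suppose $\pi_i(k)\ge p^*$ for all $i,k$. Fix $S$, and put $f_{ij}(k)=\pi_i(k)W_{ij}(k)$. By \eqref{eq:app}, the process $\pi_S(k)-\sum_{l\le k}(f_{S\bar S}(l)-f_{\bar SS}(l))$ is a martingale. Optional stopping gives \eqref{eq:window} with $\alpha=p^*$ and $\beta=1$.

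Conversely, assume \eqref{eq:window}, and put $c=\frac12e^{-(m+\beta)/(\alpha\gamma)}$. We prove by downward induction on $|S|$ that
\begin{equation}\label{eq:survive}
\E[\one^TW(n:t)\one_S\mid\F_t]\ge c^{m-|S|}\qquad\text{for all }S\ne\emptyset\text{ and }n\ge t.
\end{equation}
Applied to singletons, this bounds a canonical $\pi$ below by $c^{m-1}/m$.

The case $S=[m]$ is clear. For a smaller $S$, we use one step of the voter model \cite{HL}. Let $\nu_k$ be the law of the random set that contains each $i$ independently with probability $W_{\{i\}S}(k)$. Then $W(k)\one_S=\sum_{S'}\nu_k(S')\one_{S'}$. Put
\[
u_k=\prod_{i\in S}W_{\{i\}S}(k),\qquad v_k=\prod_{i\notin S}\big(1-W_{\{i\}S}(k)\big),\qquad A_k=\prod_{l=t+1}^ku_lv_l.
\]
The law $\nu_k$ gives mass $u_kv_k$ to $S$ and total mass $u_k(1-v_k)$ to its proper supersets. Moreover, $v_k\le e^{-W_{\bar SS}(k)}$. Also $u_k\ge e^{-W_{S\bar S}(k)/\gamma}$, because $\log s\ge-(1-s)/\gamma$ for $s\in[\gamma,1]$.

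Let $\tau$ be the smaller of $n$ and the first $k$ with $\sum_{l=t+1}^kW_{\bar SS}(l)\ge1$. Expanding one step at a time and discarding nonnegative terms gives the entrywise bound
\[
W(n:t)\one_S\ge\sum_{k=t+1}^{\tau}A_{k-1}\sum_{S'\supsetneq S}\nu_k(S')\,W(n:k)\one_{S'}+\one_{\{\tau=n\}}A_n\one_S.
\]
The coefficients in the $k$th term are $\F_k$-measurable. By the induction hypothesis, the left side of \eqref{eq:survive} is at least $c^{m-|S|-1}\E[Y\mid\F_t]$, where
\[
Y=\sum_{k=t+1}^{\tau}A_{k-1}u_k(1-v_k)+\one_{\{\tau=n\}}A_n
\ge\Big(\prod_{k=t+1}^{\tau}u_k\Big)\Big(1-\one_{\{\tau<n\}}\prod_{k=t+1}^{\tau}v_k\Big).
\]
The last factor is at least $1-e^{-1}>1/2$. Since $\sum_{k=t+1}^\tau W_{\bar SS}(k)\le m$, Jensen's inequality and \eqref{eq:window} give $\E[Y\mid\F_t]\ge c$. This proves \eqref{eq:survive}.

Once $\pi\ge p^*$ is known, the last assertion is a case of \cite[Theorem~4]{TN}. It can also be read from Theorem~\ref{thm:dec}. By part a, the jets eventually cover $[m]$. An agent that changes jets contributes at least $p^*\gamma$ to a flow, so the jets are eventually constant. Their flows are finite, so each is a union of components of the infinite flow graph. Part c, applied to the finitely many constant jets, shows that each of $J_1,\dots,J_N$ is a single component. Part b completes the proof.
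\end{proof}

\subsection{Hidden Markov Chains Under Feedback}
Let $X_k\in[m]$ be a hidden state, and let $\F_k$ contain the observations and controls up to time $k$. Assume that, given $\F_k$ and $X_k$, the earlier states are independent of $(\F_{k+1},X_{k+1})$. The transition and observation laws may depend on time and on the observed past in any way. Let $\pi_i(k)=\Prb(X_k=i\mid\F_k)$ be the filter. We say that it \emph{forgets} if, for every $t$, almost surely
\begin{equation}\label{eq:forget}
\sum_{i,j}\big|\Prb(X_t=j,X_k=i\mid\F_k)-\Prb(X_t=j\mid\F_k)\,\pi_i(k)\big|\longrightarrow0.
\end{equation}
This sum is the conditional mean $\ell^1$ distance between the filter and a filter that is also told $X_t$. A \emph{crossing} of a jet $S$ is a time $k$ at which exactly one of $X_k\in S(k)$ and $X_{k-1}\in S(k-1)$ holds.

\begin{corollary}
The filter fails to forget if and only if there is a jet $S$, adapted to $\{\F_k\}$, with a finite expected number of crossings, such that $\Prb(X_k\in S(k)\mid\F_k)$ converges to a limit in $(0,1)$ with positive probability.
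\end{corollary}

\begin{proof}
Define $W(k)$ by $\pi_i(k)W_{ij}(k)=\Prb(X_{k-1}=j,X_k=i\mid\F_k)$, using the $i$th unit vector as row $i$ when $\pi_i(k)=0$. Then \eqref{eq:app} holds, and $\E\Phi(S)$ is the expected number of crossings of $S$. Conditional independence and induction give $\pi_i(k)W_{ij}(k:t)=\Prb(X_t=j,X_k=i\mid\F_k)$. By parts a and b of Theorem~\ref{thm:dec}, the sum in \eqref{eq:forget} converges to
\[
\sum_{r\le N}p_r\Big\|q^r(t)-\sum_{r'\le N}p_{r'}q^{r'}(t)\Big\|_1.
\]
So the filter forgets if and only if $N=1$ almost surely. In that case, part c rules out a jet as in the statement. Otherwise, $J_1$ is such a jet.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have shown that every endogenous averaging process on finitely many agents decomposes into adapted moving clusters, with finite expected weighted flow between them, and a remainder of vanishing influence. The proof switches among convex Lyapunov functions as the process evolves, and gives a separation inequality of the optimal order $2^m$. The decomposition also explains the two hypotheses of \cite{TL}. Together they bound the influences below, which removes the weights and the remainder. The bound on the diagonal then stops the clusters from moving.

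Without such hypotheses, individual agents need not converge, and our criteria involve an absolute probability process that may be hard to compute. Estimating it for particular bounded-confidence models, and finding the exact constant in Theorem~\ref{thm:sep}, are natural next problems.

\end{document}
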